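# Invariances That Survive Feature Learning: A Mean-Field Classification

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that the labels of a learning problem depend on the input only through some statistic. When does an infinitely wide Neural Network (NN), freely trained from a rotation-invariant initialization, depend only on that statistic at all times? This is known to happen when the level sets of the statistic are orbits of an orthogonal group action. We study the question for arbitrary measurable statistics on the sphere, in the Mean-Field (**MF**) regime, and find that the answer depends on depth. With one hidden layer, it happens exactly when, up to null sets, the level sets are equidistant submanifolds on which the input density is constant. No group is needed: weakly invariant parameter laws, their preservation by training, and the equivalence of data augmentation and feature averaging all extend to such partitions. For ensembles of two-hidden-layer units with enough first-layer neurons, only group invariances survive. If the statistic is quadratic, two first-layer neurons are enough, and this threshold is sharp. An explicit example has no orthogonal symmetry besides $\pm I$, yet its one-hidden-layer dynamics reduces from $d$ weight variables to $2\log_2 d+1$.

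## 1 Introduction

Symmetry is one of the few tools that simplify the training dynamics of a NN exactly. In the **MF** description of wide networks [2, 12], training is a Wasserstein Gradient Flow (**WGF**) on parameter laws, and orthogonal symmetries of the data pass to this flow [8, 12]. Maass and Fontbona [11] developed this fact for compact groups and ensembles of multi-layer units. They showed that Weakly Invariant (**WI**) laws are preserved, and that Data Augmentation (**DA**), Feature Averaging (**FA**) and free training on symmetric data then follow the same flow. Related results hold for finite networks [15] and in the kernel regime [7]. All these works assume a group at the outset.

We ask whether the group is necessary. An invariance only specifies which inputs should be treated alike, and both **DA** and **FA** make sense for any such specification. We classify those that free training respects. One hidden layer respects strictly more than group invariances, while a sufficiently wide unit with two hidden layers respects nothing else.

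General Markov augmentations were studied for kernel methods in [4], and data-independent invariant manifolds of finite networks in [19]. Neither work addresses our question. Our geometric input is the theory of averaging along foliations and of Laplacian algebras, due to Lytchak, Mendes and Radeschi [10, 13, 14]. The closest precedent for our two-layer theorem is a criterion in [14, §5.4] for a partition to come from a group, stated through polynomials in several vector variables. Our task is to extract such information from the training dynamics of one fixed architecture.

Section 2 fixes the setting. Section 3 states the classification, and Section 4 gives an example with an exact augmentation algorithm. Limitations and all proofs are in the Supplementary Material (SuppMat).

## 2 Preliminaries

### 2.1 Shallow models and their mean-field dynamics

Let $d\ge3$, let $S\subset\mathbb R^d$ be the unit sphere, and let $\omega$ be its uniform law. A *unit with $m$ input neurons* is a function

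$$\sigma_*(x,z)=s(u,\,W^Tx+b),\qquad z=(u,b,W)\in\mathcal Z=\mathbb R^l\times\mathbb R^m\times\mathbb R^{d\times m}.$$

We assume that $s$ and all its derivatives are bounded, and that $\partial_{b_1}s\not\equiv0$. The columns of $W$ are $w_1,\dots,w_m$. As in [11], a law $\mu$ on $\mathcal Z$ defines the model $\Phi_\mu(x)=\int\sigma_*(x,z)\,d\mu(z)$.

Write $\sigma$ for the logistic function and $\chi=\tanh$. One-hidden-layer networks have $m=1$, as in $\sigma_*=\chi(a)\sigma(w\cdot x+b)$. Our unit with two hidden layers has $u=(a,c,v)$ and is

$$\sigma_*(x,z)=\chi(a)\,\sigma\Big(c+\sum_{j=1}^m\chi(v_j)\,\sigma(w_j\cdot x+b_j)\Big).\tag{1}$$

The map $\chi$ keeps the unit and its derivatives bounded. The group $O(d)$ acts on $\mathcal Z$ by $gz=(u,b,gW)$, and its invariant laws are called *isotropic*.

Let $(X,Y)\sim\pi$ take values in $S\times\mathbb R$, with $\mathbb EY^2<\infty$. Let $\ell$ be a convex loss with Lipschitz gradient. The risk and its first variation are

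$$R(\mu)=\mathbb E\,\ell(\Phi_\mu(X),Y),\qquad U[\mu](z)=\mathbb E\big[\partial_1\ell(\Phi_\mu(X),Y)\,\sigma_*(X,z)\big].$$

Fix any $\tau,\beta\ge0$. Given $\mu_0$ with finite second moment, **WGF**$(R)$ is the curve $\mu_t=\mathrm{Law}(Z_t)$ defined by

$$dZ_t=-\big(\nabla U[\mu_t](Z_t)+\tau Z_t\big)\,dt+\sqrt{2\beta}\,dB_t.\tag{2}$$

The drift is Lipschitz in the point and the law, so the solution exists and is unique [17]. We call this flow *free training*.

### 2.2 Invariances and symmetry-leveraging techniques

An *invariance* is a $\sigma$-algebra $\mathcal B$ of $\omega$-measurable sets that contains the null sets. For example, $\mathcal B$ may be generated by a statistic of the input. Let $Q=\mathbb E_\omega[\,\cdot\mid\mathcal B]$, and write $Qh(x)=\int h\,d\lambda_x$ with conditional laws $\lambda_x$.

**DA** replaces $X$ by a sample $X'\sim\lambda_X$ and keeps the label. **FA** replaces $\Phi_\mu$ by $Q\Phi_\mu$. When $X$ has a density, their risks are

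$$R^{DA}(\mu)=\mathbb E\,\ell(\Phi_\mu(X'),Y),\qquad R^{FA}(\mu)=\mathbb E\,\ell(Q\Phi_\mu(X),Y).$$

Their flows are defined by (2) with the corresponding first variations, and are well posed for the same reason. For the $\sigma$-algebra $\mathcal B_G$ of a closed group $G\le O(d)$, these are the usual techniques [1, 11]. We call $\mathcal B_G$ a *group invariance*.

**Definition 1 (Inheritance).** Let $p$ be a probability density on $S$, bounded above and away from zero. A unit *inherits* $(\mathcal B,p)$ if the following holds for every isotropic $\mu_0$ and every $\mathcal B$-measurable $f$ with $|f|\le1$. Under free training with loss $\frac12(y-y')^2$ and data $X\sim p\,\omega$, $Y=f(X)$, the model $\Phi_{\mu_t}$ is $\mathcal B$-measurable for all $t\ge0$.

The definition assumes no regularity of $\mathcal B$ and no matching structure on the parameters.

### 2.3 Manifold submetries and Laplacian algebras

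A *manifold submetry* $\mathcal F$ is a partition of $S$ into equidistant closed smooth submanifolds, called *leaves*. Equidistance means that $\operatorname{dist}(x,L')$ is constant over $x\in L$, for any leaves $L,L'$. A leaf may have several components, all of the same dimension. Let $\mathcal B_{\mathcal F}$ be generated by the null sets and the continuous functions constant on leaves. Orbits of closed subgroups of $O(d)$ are examples.

A *Laplacian algebra* is a subalgebra $A\subset\mathbb R[x_1,\dots,x_d]$ with $|x|^2\in A$ and $\Delta A\subset A$. We use the following theorem.

**Theorem (Mendes–Radeschi [13, Thm. 8], [14, Thm. A and Lemma 4]).** *Associate to $\mathcal F$ the algebra generated by the homogeneous polynomials constant on its leaves. This is a bijection from manifold submetries onto Laplacian algebras. Its inverse takes an algebra to its common level sets in $S$. Every Laplacian algebra is spanned by the products $|x|^{2j}h$, where $h$ runs over its homogeneous harmonic elements.*

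For $\mathcal B=\mathcal B_{\mathcal F}$, the law $\lambda_x$ has a canonical version at every point. It is carried by the leaf of $x$ and depends only on that leaf (Lemma 1). Thus **DA** and **FA** are defined for every $\pi$, including finite datasets.

## 3 Inherited invariances: main results

### 3.1 Weak invariance without a group

With one input neuron, weights and inputs lie in the same space. We can therefore resample weights along rescaled leaves.

**Definition 2 (WI laws).** Let $m=1$ and let $\mathcal F$ be a manifold submetry. For $z=(u,b,w)$, let $\lambda_z$ be the law of $(u,b,|w|y)$ with $y\sim\lambda_{w/|w|}$. Set $\lambda_z=\delta_z$ if $w=0$. Define $\mu^{\mathcal F}=\int\lambda_z\,d\mu(z)$, and call $\mu$ **WI** if $\mu=\mu^{\mathcal F}$.

Isotropic laws are **WI**. For group orbits, this is the notion of [11].

**Theorem 1 (Equivalence of DA and FA).** *Let $m=1$, let $\mathcal F$ be a manifold submetry, and let $\pi,\ell$ be as in Section 2.1.*

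1. *$Q\Phi_\mu=\Phi_{\mu^{\mathcal F}}$ for every $\mu$.*
2. *$\inf R^{DA}=\inf R^{FA}=\inf\{R(\mu):\mu\text{ is WI}\}$.*
3. *From any WI initial law, WGF$(R^{DA})$ and WGF$(R^{FA})$ coincide and remain WI.*
4. *If $(X',Y)\sim\pi$, free training from that law follows the same flow.*

The proof exchanges averaging over inputs with averaging over weights, and shows that the latter commutes with the generator of the **FA** flow. See SuppMat-C.1.

### 3.2 Units with one input neuron

The geometric hypothesis in Theorem 1 cannot be weakened.

**Theorem 2 (Classification for one input neuron).** *If a unit with any number of input neurons inherits $(\mathcal B,p)$, then $\mathcal B=\mathcal B_{\mathcal F}$ for a manifold submetry $\mathcal F$, and $p$ is $\mathcal B$-measurable. For $m=1$, the converse holds.*

**Remark.** The necessary condition uses only the initial velocity of the model, that is, its tangent kernel. A fixed rotation-invariant kernel imposes no further restriction, since it commutes with $Q$ for every manifold submetry. The converse, and the next theorem, concern what happens once the features move.

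### 3.3 Units with two hidden layers

**Theorem 3 (A second layer leaves only groups).** *Consider the unit (1), and assume one of the following:*

- *(a) $m\ge\binom d2+2$;*
- *(b) $m\ge2$, and $\mathcal B$ is generated by quadratic forms and null sets.*

*Then $(\mathcal B,p)$ is inherited if and only if $\mathcal B=\mathcal B_G$ for a closed group $G\le O(d)$ and $p$ is $G$-invariant.*

For (a), we show that the first-layer neurons can sample the labels at enough points to identify a rotation modulo $G$. For (b), one neuron moves while the other records its starting point. The angle between them detects a product of four anticommuting matrices, the classical obstruction for Jordan algebras found by Cohn [3]. See SuppMat-C.4 and C.5.

**Remark.** Failure of inheritance in Theorems 2 and 3 does not require a special initialization. There is a label function that breaks the invariance at all small positive times, for almost every law in a Gaussian family and all but finitely many label amplitudes. Lemma 3 gives the precise statement.

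We also obtain a converse to the equivalence of **DA** and **FA** in [11, Thm. 4].

**Corollary 1.** *Let $m=1$, or let the hypotheses of Theorem 3 hold. Take uniform inputs and quadratic loss. The DA and FA flows coincide for all bounded label functions and all isotropic initial laws if and only if $(\mathcal B,1)$ is inherited.*

## 4 An explicit example and augmentation algorithm

Let $d=16^k$ with $k\ge1$, and let $r=8k=2\log_2d$. The real Clifford algebra on $r$ generators is the full algebra of $d\times d$ matrices. Hence that algebra is generated by symmetric matrices $P_1,\dots,P_r$ with $P_iP_j+P_jP_i=2\delta_{ij}I$. Put

$$T(x)=(x\cdot P_1x,\dots,x\cdot P_rx),\qquad P_\theta=\sum_i\theta_iP_i.$$

The level sets of $T$ form one of Radeschi's Clifford foliations [16], which build on [6]. That they are equidistant and are not group orbits is known from [16].

**Proposition 1.** *Let $\mathcal B$ be generated by $T$ and the null sets.*

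1. *Some polynomial in $T$ has no orthogonal symmetry on $S$ other than $\pm I$.*
2. *Every unit with $m=1$ inherits $(\mathcal B,1)$. The unit (1) does not inherit it for any $m\ge2$.*
3. *Almost every $x\in S$ has $|T(x)|<1$. For every such $x$ and for $\xi\sim\omega$,*
$$(I+P_{T(x)})^{1/2}\,(I+P_{T(\xi)})^{-1/2}\,\xi\ \sim\ \lambda_x.$$

A **WI** law is determined by its image under $z\mapsto(u,b,|w|^2,T(w))$. For the labels in part 1, the one-hidden-layer flow therefore involves only $2\log_2d+1$ weight variables. Quotienting by their orthogonal symmetries would remove none of the original $d$ dimensions.

Part 3 implements **DA** exactly. Each square root is a linear combination of $I$ and one $P_\theta$, so a sample takes $O(r)$ multiplications by the matrices $P_i$.

## 5 Conclusion

For one hidden layer, the **MF** theory of invariance holds precisely for equidistant partitions into submanifolds. For sufficiently wide units with two hidden layers, the group assumed in [11] is forced by the dynamics. For quadratic statistics, the change occurs between one and two input neurons. Whether two neurons suffice for every statistic remains open.

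## References

1. S. Chen, E. Dobriban, J. H. Lee. A group-theoretic framework for data augmentation. *JMLR*, 2020.
2. L. Chizat, F. Bach. On the global convergence of gradient descent for over-parameterized models using optimal transport. *NeurIPS*, 2018.
3. P. M. Cohn. On homomorphic images of special Jordan algebras. *Canad. J. Math.*, 1954.
4. T. Dao, A. Gu, A. Ratner, V. Smith, C. De Sa, C. Ré. A kernel theory of modern data augmentation. *ICML*, 2019.
5. N. Dym, S. Gortler. Low-dimensional invariant embeddings for universal geometric learning. arXiv:2205.02956.
6. D. Ferus, H. Karcher, H. F. Münzner. Cliffordalgebren und neue isoparametrische Hyperflächen. *Math. Z.*, 1981.
7. J. Gerken, P. Kessel. Emergent equivariance in deep ensembles. *ICML*, 2024.
8. K. Hajjar, L. Chizat. On the symmetries in the dynamics of wide two-layer neural networks. arXiv:2211.08771.
9. H. Hanche-Olsen, E. Størmer. *Jordan Operator Algebras*. Pitman, 1984.
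10. A. Lytchak, M. Radeschi. Algebraic nature of singular Riemannian foliations in spheres. *J. Reine Angew. Math.*, 2018.
11. J. Maass, J. Fontbona. Symmetries in overparametrized neural networks: a mean-field view. *NeurIPS*, 2024.
12. S. Mei, A. Montanari, P.-M. Nguyen. A mean field view of the landscape of two-layer neural networks. *PNAS*, 2018.
13. R. Mendes, M. Radeschi. Laplacian algebras, manifold submetries, and the inverse invariant theory problem. *GAFA*, 2020. arXiv:1908.05796.
14. R. Mendes, M. Radeschi. Maximality of Laplacian algebras, with applications to invariant theory. *Ann. Mat. Pura Appl.*, 2023. Numbering as in arXiv:2012.07914.
15. O. Nordenfors, F. Ohlsson, A. Flinth. Optimization dynamics of equivariant and augmented neural networks. arXiv:2303.13458.
16. M. Radeschi. Clifford algebras and new singular Riemannian foliations in spheres. *GAFA*, 2014.
17. A.-S. Sznitman. Topics in propagation of chaos. *Saint-Flour XIX*, 1991.
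18. D. Trevisan. Well-posedness of multidimensional diffusion processes with weakly differentiable coefficients. *Electron. J. Probab.*, 2016.
19. J. Zhao, T. Luo, Y. Zhang. Architecture induces structural invariant manifolds of neural network training dynamics. arXiv:2510.09564.

# Supplementary Material

## A Notation and limitations

Let $\mathcal H_k$ be the space of homogeneous harmonic polynomials of degree $k$, and let $\Pi_k$ be the projection of $L^2(\omega)$ onto it. For a homogeneous polynomial $q$ of degree $k$, write $[q]=\Pi_kq$. Then $[q]\equiv q$ modulo $|x|^2$, and $[q]=0$ exactly when $|x|^2$ divides $q$. Since $d\ge3$, the ring $\mathbb C[x]/(|x|^2)$ is an integral domain. Haar probability measures are written $dg$.

We use repeatedly the identity

$$2\,\nabla h\cdot\nabla h'=\Delta(hh')-h\Delta h'-h'\Delta h.\tag{3}$$

In particular, Laplacian algebras are closed under $(h,h')\mapsto\nabla h\cdot\nabla h'$.

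Our results concern exact invariance, scalar outputs, spherical inputs and smooth bounded units, in the **MF** limit. For non-quadratic invariances and $2\le m\le\binom d2+1$, we show only that the inherited class lies between group invariances and manifold submetries. The Gaussian laws that break an invariance in Theorem 3 can be taken arbitrarily close to the standard Gaussian. We do not prove that the standard Gaussian itself is among them.

## B Averaging along leaves

The commutation of leafwise averaging with the Laplacian is known [10, 13]. We derive the form we need from the theorem in Section 2.3.

**Lemma 1.** *An invariance $\mathcal B$ equals some $\mathcal B_{\mathcal F}$ if and only if every $\Pi_k$ preserves $L^2(\mathcal B)$. In that case, let $A$ be the algebra of $\mathcal F$. Then:*

1. *$Q$ commutes with every $\Pi_k$. A homogeneous polynomial lies in $A$ exactly when its restriction to $S$ is $\mathcal B$-measurable.*
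2. *There is a weakly continuous version of $x\mapsto\lambda_x$. It is constant on leaves, and $\lambda_x$ is carried by the leaf of $x$.*
3. *$Q$ preserves $C^\infty(S)$ and commutes with the spherical Laplacian.*
4. *For continuous $F$ and $x,y\in S$,*
$$\int F(x'\cdot y)\,d\lambda_x(x')=\int F(x\cdot y')\,d\lambda_y(y').\tag{4}$$

*Proof.* Suppose $\mathcal B=\mathcal B_{\mathcal F}$. By Stone–Weierstrass, $A|_S$ is uniformly dense in the continuous functions constant on leaves. So $L^2(\mathcal B)$ is the closed sum of the spaces $A\cap\mathcal H_k$. This gives invariance under $\Pi_k$ and part 1.

Conversely, suppose every $\Pi_k$ preserves $L^2(\mathcal B)$. Let $A$ be the span of the homogeneous polynomials with $\mathcal B$-measurable restriction. It is an algebra containing $|x|^2$. It contains the harmonic components of its homogeneous elements, so $\Delta A\subset A$. Let $\mathcal F$ be its submetry. Then $A|_S$ is dense in both $L^2(\mathcal B)$ and $L^2(\mathcal B_{\mathcal F})$, so $\mathcal B=\mathcal B_{\mathcal F}$.

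The operator $Q$ maps polynomials into $A|_S$ and contracts the supremum norm. It therefore maps $C(S)$ to continuous functions constant on leaves. The positive functional $h\mapsto Qh(x)$ defines $\lambda_x$. For $q\in A$ we have $\int(q-q(x))^2\,d\lambda_x=0$, which completes part 2.

Part 3 follows from part 1, since $h$ is smooth exactly when $\|\Pi_kh\|$ decays faster than every power of $k$.

For part 4, choose an orthonormal basis $(h_i)$ of $\mathcal H_k$ consisting of eigenvectors of $Q$. By the addition formula, $\sum_ih_i(x)h_i(y)=F_k(x\cdot y)$ for a polynomial $F_k$ of degree $k$. For $F=F_k$, both sides of (4) equal $\sum_{i:\,Qh_i=h_i}h_i(x)h_i(y)$. The $F_k$ span a dense subspace of $C[-1,1]$. ∎

For $m=1$, the *leaves of $\mathcal Z$* are the sets $\{(u,b)\}\times\rho L$, with $\rho\ge0$ and $L\in\mathcal F$.

**Lemma 2.** *Let $m=1$. Let $U_t$ be smooth on $\mathcal Z$ and constant on its leaves. Assume that $\nabla U_t(z)$ is jointly continuous, and Lipschitz in $z$ uniformly in $t$. If $dZ_t=-\nabla U_t(Z_t)dt+\sqrt{2\beta}\,dB_t$ starts from a WI law with finite second moment, then its law $\mu_t$ is WI for all $t$.*

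*Proof.* Put $\bar Q\phi(z)=\int\phi\,d\lambda_z$ and $\mathcal L_t=\beta\Delta-\nabla U_t\cdot\nabla$. The operator $\bar Q$ preserves continuity.

Use polar coordinates on $\{w\ne0\}$. By Lemma 1, $\bar Q$ preserves smoothness there. It commutes with derivatives in $(u,b,|w|)$, with the spherical Laplacian, and with multiplication by functions constant on leaves. Hence it commutes with $\Delta$, and $\Delta U_t$ is constant on leaves. By (3), $\bar Q$ commutes with $\mathcal L_t$ on $\{w\neq0\}$.

Take $\phi=\zeta(u,b,|w|^2)q(w)$, with $\zeta\in C_c^\infty$ and $q$ a homogeneous polynomial. Decomposing $q$ into harmonics shows that $\bar Q\phi$ has the same form. By continuity, $\bar Q\mathcal L_t\phi=\mathcal L_t\bar Q\phi$ everywhere. Itô's formula applied to $\bar Q\phi$ gives

$$\langle\phi,\mu_t^{\mathcal F}\rangle=\langle\phi,\mu_0\rangle+\int_0^t\langle\mathcal L_{t'}\phi,\mu_{t'}^{\mathcal F}\rangle\,dt'.$$

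This extends to all $\phi\in C_c^\infty$, by polynomial approximation in $C^2$ on a ball and a radial cutoff. So $\mu_t^{\mathcal F}$ solves the same linear Fokker–Planck equation as $\mu_t$.

By the superposition principle [18], a weakly continuous probability solution with integrable coefficients consists of the marginals of a weak solution of the SDE. The principle applies because $\mu_t^{\mathcal F}$ has the same second moment as $\mu_t$. The drift is Lipschitz, so the SDE has a unique law. Thus $\mu_t^{\mathcal F}=\mu_t$. ∎

## C Proofs of the main results

### C.1 Proof of Theorem 1

Apply (4) to $F(t)=s(u,|w|t+b)$. This gives

$$\bar\sigma(x,z):=\int\sigma_*(x',z)\,d\lambda_x(x')=\int\sigma_*(x,z')\,d\lambda_z(z').$$

Integrating against $\mu$ proves part 1. By Jensen's inequality, $R^{DA}(\mu)\ge R^{FA}(\mu)=R(\mu^{\mathcal F})$. The law $\mu^{\mathcal F}$ is **WI**, and the three risks agree on **WI** laws. This proves part 2.

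The first variation of $R^{FA}$ is

$$U^{FA}[\mu](z)=\mathbb E\big[\partial_1\ell(Q\Phi_\mu(X),Y)\,\bar\sigma(X,z)\big].$$

The first formula for $\bar\sigma$ shows that $U^{FA}[\mu]$ has bounded derivatives, uniformly in $\mu$. The second shows that it is constant on leaves of $\mathcal Z$. Lemma 2, with potential $U^{FA}[\mu_t]+\tau|z|^2/2$, shows that the **FA** flow remains **WI**.

If $\mu$ is **WI**, then $\Phi_\mu(X')=Q\Phi_\mu(X)$ almost surely. Therefore

$$U^{DA}[\mu](z)=\mathbb E\big[\partial_1\ell(\Phi_\mu(X'),Y)\,\sigma_*(X',z)\big]=U^{FA}[\mu](z).$$

So the **FA** flow solves the **DA** equation, and uniqueness gives part 3. Under the hypothesis of part 4, $R^{DA}=R$. ∎

### C.2 Identities forced by inheritance

For $h\in L^2(\omega)$, put

$$V_h(z)=\int h(x)\,\sigma_*(x,z)\,d\omega(x),\qquad D_h=\nabla V_h\cdot\nabla.$$

Consider the condition that

$$\mathcal I(z):=\int_{O(d)}(D_{pf}^{\,n}V_\varphi)(gz)\,dg=0\tag{$\star$}$$

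for all $z$, all $n\ge1$, all bounded $\mathcal B$-measurable $f$, and all $\varphi\in L^2(\omega)$ with $Q\varphi=0$. Every necessity proof below uses only $(\star)$.

Let $\mathcal N_{\mathfrak m,C}$ be the isotropic law under which $(u,b)\sim N(\mathfrak m,I)$ and, independently, the rows of $W$ are i.i.d. $N(0,C)$. Here $C$ is positive definite.

**Lemma 3.** *Suppose $(\star)$ fails for some $n,f,\varphi$. For almost every $(\mathfrak m,C)$ and all but finitely many $\nu\in\mathbb R$, free training from $\mathcal N_{\mathfrak m,C}$ with labels $\nu f(X)$ yields a model that is not $\mathcal B$-measurable at any sufficiently small $t>0$. In particular, inheritance implies $(\star)$.*

*Proof.* For these labels,

$$U[\mu](z)=-\nu V_{pf}(z)+\int K(z,z')\,d\mu(z'),\qquad K(z,z')=\int\sigma_*(x,z)\sigma_*(x,z')\,p\,d\omega.$$

All derivatives of $K$ are bounded, and all moments of $\mu_t$ are locally bounded in $t$. Let $\phi$ be smooth on $\mathcal Z^k$, with all derivatives of polynomial growth. Itô's formula gives

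$$\frac d{dt}\langle\phi,\mu_t^{\otimes k}\rangle=\nu\Big\langle\sum_iD_{pf}^{(i)}\phi,\mu_t^{\otimes k}\Big\rangle+\langle\tilde\phi,\mu_t^{\otimes(k+1)}\rangle.$$

Here $D^{(i)}$ acts on the $i$-th variable, and $\tilde\phi$ is a function of the same type that does not depend on $\nu$.

Iterate this identity for $\Psi(t)=\langle V_\varphi,\mu_t\rangle=\int\varphi\,\Phi_{\mu_t}\,d\omega$. It follows that $\Psi$ is smooth and that $\Psi^{(n)}(0)$ is a polynomial in $\nu$. Its coefficient of $\nu^n$ is $\langle D_{pf}^nV_\varphi,\mu_0\rangle$, which equals $\langle\mathcal I,\mu_0\rangle$ by isotropy.

The function $\mathcal I$ is nonzero, bounded, continuous and $O(d)$-invariant. It is therefore a function of $(u,b,W^TW)$. Up to a positive factor, $\langle\mathcal I,\mathcal N_{\mathfrak m,C}\rangle$ is the Laplace transform, in $(\mathfrak m,C^{-1})$, of a nonzero signed measure in these variables. It is analytic and not identically zero, so it is nonzero almost everywhere.

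For such an initial law, $\Psi^{(n)}(0)\ne0$ for all but finitely many $\nu$. Then $\Psi(t)\ne0$ for small $t>0$, whereas a $\mathcal B$-measurable model is orthogonal to $\varphi$. ∎

### C.3 Proof of Theorem 2

**Lemma 4.** *Let $h,\varphi\in L^2(\omega)$ with $\int\varphi\,d\omega=0$. If $\int(D_hV_\varphi)(gz)\,dg=0$ for all $z$, then $\langle\Pi_kh,\varphi\rangle=0$ for all $k$.*

*Proof.* Fix $k\ge1$. A bounded polynomial is constant, so there is a point $(u,b)$ with $\partial_{b_1}^ks(u,b)\ne0$. Average the hypothesis over $W=(\alpha\xi,0,\dots,0)$, with $\xi\sim N(0,I_d)$. We obtain $\iint h(x)K_\alpha(x,x')\varphi(x')\,d\omega\,d\omega=0$, where

$$K_\alpha(x,x')=\mathbb E\big[\nabla s_x\cdot\nabla s_{x'}+(x\cdot x')\,\nabla_bs_x\cdot\nabla_bs_{x'}\big].$$

The subscript $x$ means evaluation at $(u,W^Tx+b)$.

By Wick's formula, $\mathbb E(\xi\cdot x)^i(\xi\cdot x')^j$ is a polynomial in $x\cdot x'$ of degree at most $\min(i,j)$. For $i=j$ its leading term is $i!\,(x\cdot x')^i$. Hence the Taylor coefficient of $\alpha^{2k-2}$ in $K_\alpha$ is a polynomial in $x\cdot x'$ of degree exactly $k$, with leading coefficient

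$$\frac{|\partial_{b_1}^{k-1}\nabla_bs(u,b)|^2}{(k-1)!}>0.$$

So $\iint h(x)F(x\cdot x')\varphi(x')\,d\omega\,d\omega=0$ for one polynomial $F$ of each positive degree. This also holds for $F=1$, and hence for all polynomials. Take $F=F_k$ from the addition formula. ∎

Assume $(\star)$. Lemma 4 gives $\Pi_k(pf)\in L^2(\mathcal B)$ for every $k$ and every bounded $\mathcal B$-measurable $f$. Taking $f=1$ and summing over $k$ shows that $p$ is $\mathcal B$-measurable. Then $pf$ ranges over all bounded $\mathcal B$-measurable functions, and Lemma 1 gives $\mathcal B=\mathcal B_{\mathcal F}$. It also follows that $(\star)$ holds with $p=1$.

Conversely, let $m=1$ and $\mathcal B=\mathcal B_{\mathcal F}$, with $p$ and $f$ both $\mathcal B$-measurable. For bounded measurable $h$ and $F$,

$$\mathbb E[h(X')F(Y)]=\int Qh\,F(f)\,p\,d\omega=\int h\,F(f)\,p\,d\omega.$$

So $(X',Y)\sim\pi$, and Theorem 1 gives $\Phi_{\mu_t}=Q\Phi_{\mu_t}$. ∎

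### C.4 Proof of Theorem 3(a)

Sufficiency, in both cases, is the argument of [11, Thm. 3]. For $g\in G$, the curve $g\#\mu_t$ solves the same equation as $\mu_t$ from the same initial law. So $\mu_t$ and $\Phi_{\mu_t}$ are $G$-invariant.

For necessity, C.3 lets us assume $\mathcal B=\mathcal B_{\mathcal F}$ and $(\star)$ with $p=1$. Let $A$ be the algebra of $\mathcal F$, and set

$$G=\{g\in O(d):q\circ g=q\text{ for all }q\in A\}.$$

Then $\mathcal B\subset\mathcal B_G$. If $A|_S$ consists of constants, $G=O(d)$ and we are done. Assume otherwise.

**Step 1: one label function with stabilizer $G$.** Descending chains of algebraic sets terminate. So $G$ is the common stabilizer of finitely many nonconstant homogeneous harmonics $h_i\in A$. Choose odd integers $n_i$ for which the degrees $n_i\deg h_i$ are distinct, and put

$$f=\sum_i[h_i^{n_i}]\in A.$$

If $f\circ g=f$ on $S$, then $(h_i\circ g)^{n_i}\equiv h_i^{n_i}$ modulo $|x|^2$. Factoring in the domain $\mathbb C[x]/(|x|^2)$ gives $h_i\circ g\equiv\zeta_ih_i$ with $\zeta_i^{n_i}=1$. Both sides are harmonic, so they are equal. Thus $\zeta_i$ is real, and $\zeta_i=1$. Hence $f$ has stabilizer $G$. It also has mean zero.

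**Step 2: finitely many points detect $G$.** We claim that there are distinct $y_1,\dots,y_{m-1}\in S$ with

$$\{g\in O(d):f(gy_j)=f(y_j)\text{ for all }j<m\}=G.\tag{5}$$

This is a dimension count of the kind used in [5]. Start with the semialgebraic set $O(d)\setminus G$. Split it into finitely many connected analytic manifolds, and pick a point $g_i$ in each. Almost every $y$ satisfies $f(g_iy)\ne f(y)$ for all $i$. Imposing $f(gy)=f(y)$ for such a $y$ leaves a semialgebraic set of smaller dimension. After at most $\binom d2+1\le m-1$ repetitions, the set is empty.

**Step 3: the neurons sample these points.** Fix $\varphi\in\mathcal H_k$ with $Q\varphi=0$ and $k>\deg f$. Take another point $y_m=y$ and numbers $\theta_j>0$. For small $\epsilon$, let $C_j=\{x:x\cdot y_j>\eta_j\}$ be disjoint caps of measure $\epsilon\theta_j$.

Set $w_j=Ly_j$ and $b_j=-L\eta_j$, and let $L\to\infty$. For almost every $x$, the activation $\sigma(gw_j\cdot x+b_j)$ tends to $1_{gC_j}(x)$, and all derivatives of $\sigma$ at that argument tend to zero.

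Let $h$ be $f$ or $\varphi$, so that $h$ has mean zero. By dominated convergence, every derivative of $V_h$ at $gz$ that involves $b$ or $W$ tends to zero. The derivatives in $u$ tend to those of

$$\sum_je_j(u)\int_{gC_j}h\,d\omega,\qquad e_j(u)=\chi(a)\big[\sigma(c+\chi(v_j))-\sigma(c)\big].$$

Each derivative is bounded uniformly in $g$ and $L$, so $(\star)$ passes to the limit. Divide by $\epsilon^{n+1}$ and let $\epsilon\to0$. With $\mathcal D_j=\nabla_ue_j\cdot\nabla_u$, we obtain

$$\int\Big(\sum_j\theta_jf(gy_j)\mathcal D_j\Big)^n\Big(\sum_j\theta_j\varphi(gy_j)e_j\Big)\,dg=0.$$

This is a polynomial identity in $\theta$, and by continuity it holds for all $y\in S$. For $\alpha\in\mathbb N^{m-1}$ with $|\alpha|=n$, the coefficient of $\theta^\alpha\theta_m$ reads

$$c_\alpha(u)\int\varphi(gy)\prod_{j<m}f(gy_j)^{\alpha_j}\,dg+\int f(gy)H(g)\,dg=0.\tag{6}$$

Here $H$ does not depend on $y$. The factor $c_\alpha$ is the sum of $\mathcal D_{j_1}\cdots\mathcal D_{j_n}e_m$ over all words containing each $j<m$ exactly $\alpha_j$ times. As a function of $y$, the first term of (6) lies in $\mathcal H_k$, while the second has degree less than $k$. So both vanish.

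We check that $c_\alpha\not\equiv0$. The operators $\mathcal D_j$ with $j<m$ neither depend on $v_m$ nor differentiate in it. As a function of $\xi=\chi(v_m)$, the factor $c_\alpha$ is thus a linear combination of

$$1,\ \sigma(c+\xi),\ \dots,\ \sigma^{(n)}(c+\xi).$$

These functions are linearly independent, because $\sigma^{(i)}$ is a polynomial of degree $i+1$ in $\sigma$. The last coefficient is $\binom n\alpha\chi(a)\prod_{j<m}(\partial_ce_j)^{\alpha_j}$. It is nonzero when $c=0$ and $a,v_1,\dots,v_{m-1}\ne0$.

Hence the first integral in (6) vanishes. It also vanishes for $\alpha=0$, since $\varphi$ has mean zero. By polynomial approximation, every continuous $F$ satisfies

$$\int\varphi(gy)\,F\big(f(gy_1),\dots,f(gy_{m-1})\big)\,dg=0.$$

Choose $F\ge0$ positive at $(f(y_j))_{j<m}$, with support shrinking to that point. After normalization, the measures $F(\cdots)\,dg$ are left $G$-invariant probabilities. By (5), every weak limit is carried by $G$, so it is the Haar measure of $G$. We conclude that

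$$\int_G\varphi(gy)\,dg=0\quad\text{for all }y\in S.\tag{7}$$

**Step 4: conclusion.** Suppose $\mathcal B\ne\mathcal B_G$. Both $L^2$ spaces are preserved by every $\Pi_j$. So there is a nonzero $G$-invariant homogeneous harmonic $\psi$ with $Q\psi=0$.

Put $\varphi=[h_1^N\psi]$, with $N$ so large that its degree exceeds $\deg f$. It is nonzero by the domain property, and it is $G$-invariant. Also $Q\varphi=0$, since $Q(h_1^N\psi)=h_1^NQ\psi=0$. This contradicts (7). Hence $\mathcal B=\mathcal B_G$, and $p$ is $G$-invariant by C.3. ∎

### C.5 Proof of Theorem 3(b)

Again assume $\mathcal B=\mathcal B_{\mathcal F}$ and $(\star)$ with $p=1$. Let $J$ be the space of symmetric matrices $P$ with $x\cdot Px\in A$. These forms generate $\mathcal B$, by Lemma 1. The space $J$ contains $I$, and by (3) it is closed under $(P,P')\mapsto PP'+P'P$. So $J$ is a Jordan algebra.

**Step 1: the algebraic obstruction.** Call a Jordan algebra of symmetric matrices *reversible* if it contains $M+M^T$ for every $M$ in the associative algebra it generates.

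Suppose $J$ is reversible, with associative algebra $\mathcal A$. If $x$ and $x'$ agree on all forms from $J$, then $Mx\mapsto Mx'$ is a well-defined isometry of $\mathcal A$-modules from $\mathcal Ax$ onto $\mathcal Ax'$. By complete reducibility, the orthogonal complements are isomorphic modules. By polar decomposition, they are isometrically isomorphic. So an orthogonal map commuting with $J$ sends $x$ to $x'$. The level sets of $J$ are therefore group orbits, and $\mathcal B$ is a group invariance.

Suppose now that $J$ is not reversible. We use the following structure theorem [9, Chs. 5–6]. A finite-dimensional Jordan algebra of symmetric matrices is a direct sum of simple ideals with orthogonal supports. Each ideal is reversible or is a *spin factor*: the span of a projection $P_0$ and pairwise anticommuting symmetric matrices $P_i$ with $P_i^2=P_0$.

Some spin factor in $J$ is not reversible. If it contained every product of four distinct generators, every word in the generators would reduce to a combination of words of length at most three. Products of two or three distinct generators are antisymmetric, so the factor would be reversible. After relabelling, the symmetric matrix $P_1P_2P_3P_4$ is therefore not in $J$.

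Let $\vartheta\in\mathcal H_2$ be the image of $x\cdot P_1P_2P_3P_4x$ under $1-Q$. Then $\vartheta\ne0$ and $Q\vartheta=0$. We derive a contradiction with $(\star)$.

**Step 2: small weights.** Let $f=\sum_{k=1}^8f_k$ with $f_k\in A\cap\mathcal H_k$, and let $\varphi\in\mathcal H_{14}$ satisfy $Q\varphi=0$. For a polynomial $h$, put

$$\Lambda h=h\Big(\sum_jw_j\partial_{b_j}\Big)s(u,b).$$

For $h\in\mathcal H_k$, the Funk–Hecke formula gives $\int h(x)(\xi\cdot x)^k\,d\omega=k!\,\kappa_kh(\xi)$ with $\kappa_k>0$. Lower powers integrate to zero. By Taylor's formula,

$$V_h(u,b,\epsilon W)=\epsilon^k\kappa_k\Lambda h+O(\epsilon^{k+1}),$$

locally uniformly with all derivatives in $(u,b,W)$.

Apply $(\star)$ at $(u,b,\epsilon W)$ to the functions $\sum_k\epsilon^{-k}f_k/\kappa_k$ and $\epsilon^{-14}\varphi/\kappa_{14}$. In the rescaled coordinates, the $W$-part of $D$ carries a factor $\epsilon^{-2}$, and the $(u,b)$-part does not. Multiplying by $\epsilon^{2n}$ and letting $\epsilon\to0$ gives

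$$\int\big((\nabla_W\Lambda f\cdot\nabla_W)^n\Lambda\varphi\big)(u,b,gW)\,dg=0.\tag{8}$$

Fix $a,v_1\ne0$, set $v_j=0$ for $j\ge3$, and write $\eta=\chi(v_2)$. Then

$$s=s_0(b_1)+\eta\,s_1(b_1)\,\sigma(b_2)+O(\eta^2),\qquad s_i(b_1)=\chi(a)\,\sigma^{(i)}\big(c+\chi(v_1)\sigma(b_1)\big).$$

The functions $s_0,s_1,\sigma$ are bounded, analytic and nonconstant. So we can choose $b_1,b_2$ at which none of their derivatives vanishes. At $\eta=0$ we have $\Lambda f=\tilde f(w_1)$, where $\tilde f=\sum_ks_0^{(k)}(b_1)f_k$. Every element of $\bigoplus_{k=1}^8A\cap\mathcal H_k$ arises as such an $\tilde f$.

Differentiate (8) in $\eta$ at $0$, and keep the part of degree $13$ in $w_2$. Terms in which $\partial_\eta$ falls on a copy of $\Lambda f$ have degree at most $8$ in $w_2$, so they do not contribute. The part of $\partial_\eta\Lambda\varphi$ of degree $13$ is $s_1'(b_1)\sigma^{(13)}(b_2)\,\nabla\varphi(w_2)\cdot w_1$. Evaluating the resulting identity at $w_1=w_2\in S$ gives

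$$\int_S\nabla\varphi\cdot\Xi_n\,d\omega=0,\qquad \Xi_n(x)=(\nabla\tilde f\cdot\nabla)^nx.\tag{9}$$

**Step 3: a label function that exposes the obstruction.** Put $q_j=x\cdot P_jx$, $x_\pm=\frac12(P_0\pm P_4)x$ and $\rho_\pm=|x_\pm|^2$. The vectors $x_\pm$ range over spaces of the same dimension $e$. For $j=1,2,3$, the form $q_j$ is bilinear in $(x_+,x_-)$. Hence

$$\Delta(q_j\rho_+^i\rho_-^k)=4q_j\big[i(i+\tfrac e2)\rho_+^{i-1}\rho_-^k+k(k+\tfrac e2)\rho_+^i\rho_-^{k-1}\big].$$

It follows that $q_jH_j$ is harmonic, where

$$H_j(\rho_+,\rho_-)=\sum_{i=0}^j\frac{\rho_+^{j-i}(-\rho_-)^i}{N_{j-i}N_i},\qquad N_i=\prod_{k=1}^ik(k+\tfrac e2).$$

With real parameters $\delta_j$, take

$$\tilde f=\tfrac12q_4+\tfrac12\sum_{j=1}^3\delta_jq_jH_j.$$

Then $\nabla\tilde f(x)=M(x)x$, where

$$M=P_4+\sum_{j=1}^3\delta_j(H_jP_j+q_jK_j).$$

Each $K_j$ is a combination of $P_0$ and $P_4$ with coefficients in $A$. By induction, $\Xi_n=M_nx$, where $M_1=M$ and $M_{n+1}=(\nabla\tilde f\cdot\nabla)M_n+M_nM$. By (3), $M_n$ is a combination of the sixteen ordered products of $P_1,\dots,P_4$ with coefficients in $A$. Here the empty product is $P_0$.

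Let $\Xi$ be the coefficient of $\delta_1\delta_2\delta_3$ in $\Xi_n$. Each $\delta_j$ raises the degree by $2j$, so $\Xi$ is homogeneous of degree $13$. Let $\gamma_n$ be the coefficient of $\delta_1\delta_2\delta_3P_1P_2P_3P_4$ in $M_n$. Since products of two or three distinct generators are antisymmetric,

$$x\cdot\Xi\in\gamma_n\vartheta+A.\tag{10}$$

We now compute $\gamma_n$. Let $x(t)$ solve $\dot x=\nabla\tilde f(x)$ with $x(0)=x$. Then $M_n=\Omega^{(n)}(0)$, where $\dot\Omega=M(x(t))\Omega$ and $\Omega(0)=I$. Expand $\Omega$ around $e^{tP_4}$ by Duhamel's formula.

For $j\le3$, each occurrence of $P_j$ uses a factor $\delta_j$. In the coefficient we want, everything else is therefore evaluated at $\delta=0$. There $x(t)=e^{tP_4}x$, and $H_j$ takes the value $h_j(t)=H_j(e^{2t}\rho_+,e^{-2t}\rho_-)$. The relevant terms are, for permutations $(i,j,k)$ of $(1,2,3)$,

$$\int_{0<t_1<t_2<t_3<t}h_i(t_1)h_j(t_2)h_k(t_3)\;e^{(t-t_3)P_4}P_k\,e^{(t_3-t_2)P_4}P_j\,e^{(t_2-t_1)P_4}P_i\,e^{t_1P_4}.$$

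Use $P_je^{tP_4}=e^{-tP_4}P_j$ and $P_4P_3P_2P_1=P_1P_2P_3P_4$. This gives $\gamma_n=\gamma^{(n)}(0)$, where

$$\gamma(t)=\int_{0<t_1<t_2<t_3<t}\det[h_j(t_i)]_{i,j\le3}\,\sinh(t-2t_3+2t_2-2t_1)\,dt_1dt_2dt_3.$$

This function is entire in $t$ and is a form of degree $6$ in $(\rho_+,\rho_-)$.

Evaluate it at $(\rho_+,\rho_-)=(1,-1)$. There $e^{-2jt}h_j(t)$ is bounded for $t\ge0$ and tends to $1/N_j$. Substituting $t_i=t-\theta_i$ and using dominated convergence,

$$\lim_{t\to\infty}e^{-13t}\gamma(t)=-\frac1{2N_1N_2N_3}\int_{\theta_1>\theta_2>\theta_3>0}\det[e^{-2j\theta_i}]\;e^{-2(\theta_1-\theta_2+\theta_3)}\,d\theta.$$

The determinant is of Vandermonde type and is positive on this domain. So the limit is nonzero, and $\gamma_n(1,-1)\ne0$ for some $n\ge1$. Fix this $n$. There is a complex vector with $\rho_+=1$, $\rho_-=-1$ and $\sum_ix_i^2=0$. Hence $|x|^2$ does not divide $\gamma_n$.

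**Step 4: conclusion.** Put $\varphi=[\gamma_n\vartheta]\in\mathcal H_{14}$. It is nonzero by the domain property. Also $Q\varphi=0$, since $Q(\gamma_n\vartheta)=\gamma_nQ\vartheta=0$.

Apply the divergence theorem to the field $\varphi\,\Xi$, which is homogeneous of degree $27$:

$$\int_S\nabla\varphi\cdot\Xi\,d\omega=(d+26)\int_S\varphi\,(x\cdot\Xi)\,d\omega-\int_S\varphi\,\operatorname{div}\Xi\,d\omega.$$

The last integral vanishes because $\operatorname{div}\Xi$ has degree $12$. By (10), the right side equals $(d+26)\|\varphi\|^2>0$. But the coefficient of $\delta_1\delta_2\delta_3$ in (9) says that the left side is zero. This contradiction shows that $J$ is reversible. ∎

### C.6 Proof of Corollary 1

If $(\mathcal B,1)$ is inherited, combine Theorem 2 with Theorem 1, or Theorem 3 with [11, Thm. 4].

Conversely, suppose the flows coincide. Take $\mathcal B$-measurable labels and $\mu_0=\mathcal N_{\mathfrak m,C}$. Then $R^{DA}=R$, so the common flow $\mu_t$ is the free one. The two first variations differ by $V_{h_t}$, where $h_t=(1-Q)\Phi_{\mu_t}$.

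Subtract the two weak equations and use continuity in time. This gives $\int\nabla V_{h_t}\cdot\nabla\phi\,d\mu_t=0$ for every $t$ and every bounded smooth $\phi$ with bounded derivatives. Taking $\phi=V_{h_t}$ shows that $\nabla V_{h_t}=0$ on the support of $\mu_t$.

That support is all of $\mathcal Z$, since $Z_0\mapsto Z_t$ is a homeomorphism for each Brownian path. Lemma 4, with $h=\varphi=h_t$, now gives $h_t=0$. By Lemma 3, $(\star)$ holds. The arguments of C.3–C.5 then show that $(\mathcal B,1)$ is inherited. ∎

### C.7 Proof of Proposition 1

Put $q_i=x\cdot P_ix$. We have

$$\Delta q_i=0,\qquad \nabla q_i\cdot\nabla q_j=4\delta_{ij}|x|^2,\qquad \nabla q_i\cdot\nabla|x|^2=4q_i.$$

So $A=\mathbb R[|x|^2,q_1,\dots,q_r]$ is Laplacian, and its leaves are the level sets of $T$. An orthogonal map preserving $T$ commutes with every $P_i$, so it is $\pm I$. Step 1 of C.4 now gives part 1.

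If $\mathcal B$ were a group invariance, the group would lie in $\{\pm I\}$, and every quadratic form would belong to $A$. But the quadratic forms in $A$ span a space of dimension only $r+1$. Part 2 therefore follows from Theorems 2 and 3(b).

For part 3, note that $P_\theta^2=|\theta|^2I$. On $S$ this gives $|T|^2=x\cdot P_Tx\le|T|$, so $|T|\le1$. Also $\int|T|^2\,d\omega=2r/(d+2)<1$. The polynomial $1-|T|^2$ is thus positive almost everywhere.

Let $\theta=T(x)$ with $|\theta|<1$, and set $L_\theta=(I+P_\theta)^{-1/2}$. Then

$$L_\theta^2=\frac{I-P_\theta}{1-|\theta|^2},\qquad L_\theta P_{\theta'}L_\theta=\frac{P_{\theta'}}{\sqrt{1-|\theta|^2}}\quad\text{for }\theta'\perp\theta.$$

These identities give $|L_\theta x|=1$ and $T(L_\theta x)=0$. This is the parametrization of the leaves in [16, Prop. 2.4]. It remains to check that it respects the leaf measures.

The matrix $L_\theta$ is a positive multiple of $e^P$, for some scalar multiple $P$ of $P_\theta$. By Lemma 2, with $\beta=0$ and potential $-\frac12w\cdot Pw$, the map $e^P$ preserves **WI** laws. Positive dilations do too. Hence $L_\theta\#\lambda_x$ is **WI** and is carried by the single leaf $S\cap T^{-1}(0)$. It must equal the measure $\lambda^0$ of that leaf.

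Conditioning on $T(\xi)$ gives $L_{T(\xi)}\xi\sim\lambda^0$. Applying $L_{T(x)}^{-1}$ then yields a sample from $\lambda_x$. ∎
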